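# MONOTONE BORROWING OF INFORMATION BETWEEN RANDOM SURVIVAL FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dependent nonparametric priors are designed so that one sample informs about another. We ask when a longer observed lifetime never lowers a predicted survival probability. Prior means are continuous and data are uncensored throughout. The main theorem covers every joint law whose margins are neutral to the right processes (without drift or infinite jumps) or non-degenerate species sampling processes. Predictions increase with all the observations if and only if the margins are beta processes obeying an explicit growth condition and the groups split into independent classes, within which the survival functions agree up to deterministic changes of time. We also study monotonicity in the other sample's data alone. Two homogeneous neutral to the right priors of infinite activity have a dependent coupling with this property in both directions if and only if both are beta processes. A Lévy copula gives such a coupling only when the two survival functions coincide, and its failure is visible on data without ties.

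**Key words and phrases:** Bayesian nonparametrics, Beta process, Borrowing of information, Conditionally increasing sequences, Dependent Dirichlet processes, Lévy copulas, Neutral to the right processes.

## 1. Introduction

Many priors in survival analysis have the form

$$S(t)=\exp\{-\mu(0,t]\},\tag{1.1}$$

where $\mu$ is a completely random measure (CRM). These are the *neutral to the right* (NTR) priors of Doksum (1974). They include the Dirichlet process and the priors generated by the beta processes of Hjort (1990). To handle two samples, Epifani and Lijoi (2010) fixed two NTR margins and joined them by a Lévy copula. They obtained an explicit posterior and non-negative correlations, with a parameter that moves the model from independence to complete dependence.

The purpose of such a model is to share evidence. Think of two arms of a trial whose survival functions are believed to be positively related. If a patient in the second arm had lived longer, all other data being unchanged, the estimated survival in the first arm should not go down. With lifetimes $X_j$ and $Z_j$ in the two arms, this says that

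$$\mathbb P[X_{n+1}>t\mid X_1=x_1,\dots,X_n=x_n,\ Z_1=z_1,\dots,Z_m=z_m]\tag{1.2}$$

is non-decreasing in each $z_j$. We call this *monotone borrowing*. We call the prior *monotone* if the predictions for every group are non-decreasing in all the observations. Simple parametric models behave in this way. For instance, exponential lifetimes give a monotone model whenever the prior density of the two rates is totally positive of order two (Karlin and Rinott, 1980).

This paper shows that positive correlation does not deliver these properties in the nonparametric setting, and determines what they require. Prior means are continuous, data are uncensored, and NTR priors have no drift and no infinite jumps.

(i) Join two homogeneous NTR priors of infinite activity by any Lévy copula. Unless the survival functions are independent or equal, there are data without ties for which postponing a death in one group lowers the estimated survival in the other. With equal margins, one patient per group is enough (Theorem 1).

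(ii) For most margins no other coupling can repair this. Let $S_2$ be a homogeneous NTR process of infinite activity that is not a beta process. Whatever the law of $S_1$ and the coupling, monotone borrowing from the second group forces independence (Theorem 2).

(iii) For any number of NTR or non-degenerate species sampling margins, and arbitrary couplings, we find all the monotone priors. The margins must be particular beta processes, and any two of them must be independent or equal up to a deterministic change of time (Theorem 3).

Result (iii) assumes neither homogeneity nor joint independence of the increments. It therefore applies to the dependent Dirichlet processes of MacEachern (1999) and Walker and Muliere (2003), and to the NTR vectors of Riva-Palacio and Leisen (2018). It also applies to hierarchical and nested processes (Teh, Jordan, Beal and Blei, 2006; Rodríguez, Dunson and Gelfand, 2008) and to normalized homogeneous vectors of CRMs (Lijoi, Nipoti and Prünster, 2014; Griffin and Leisen, 2017). When these priors have a continuous mean and are used directly for the observations, none of them is monotone strictly between independence and complete dependence.

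Earlier work on these models has mostly measured the amount of dependence, by correlations or by distances as in Catalano, Lijoi and Prünster (2021). Ascolani, Franzolini, Lijoi and Prünster (2024) discuss the direction of borrowing in terms of the sign of the correlation. Our notion of a monotone prior is the conditionally increasing property of Müller and Scarsini (2001), applied to the lifetimes. The closest result we know is due to Dempsey and McCullagh (2017). They show that, for one sample and a homogeneous NTR prior, predictions are weakly continuous in the data only for the beta process, which they call harmonic, and its degenerate limits. We use their comparison of tied and nearly tied observations several times. The main new difficulty is that an arbitrary coupling has no posterior formula, so its structure must be extracted from the inequalities themselves.

Section 2 fixes notation. Section 3 gives the definitions and treats one sample. Section 4 deals with Lévy copulas and shared atoms, and Section 5 with arbitrary couplings. Section 6 contains the classification of monotone priors, and Section 7 some final remarks. The proofs are in the Appendix.

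## 2. Some preliminaries

Let $P_1,\dots,P_d$ be random probability measures on $(0,\infty)$, with $S_i(t)=P_i(t,\infty)$ and $F_i=1-S_i$. Given these, all lifetimes are independent and those of group $i$ have law $P_i$. Thus (1.2) is the posterior mean of $S_1(t)$.

The prior means $H_i=\mathrm E F_i$ are assumed continuous. Replacing each lifetime $Y$ of group $i$ by $H_i(Y)$ gives a random survival function $\bar S_i$ on $(0,1)$, with mean $1-t$ and $S_i=\bar S_i\circ H_i$. We call this the *uniform scale*.

In this paper a prior is NTR if

$$\bar S(t)=\prod_{k:\,t_k\le t}v_k,\tag{2.1}$$

where the points $(t_k,v_k)$ form a Poisson process on $(0,1)^2$. The jumps of $\mu$ in (1.1) are then $-\log v_k$. The intensity can be written as $\Lambda(dt)\nu_t(dv)$, with $\int(1-v)\nu_t(dv)=1$ and $\Lambda(dt)=dt/(1-t)$. Set

$$q_t(r)=\int v^r(1-v)\,\nu_t(dv).$$

The prior is *homogeneous* if $\nu_t=\nu$ does not depend on $t$, and it then has *infinite activity* if $\nu$ is an infinite measure. It is a *beta process* with concentration $c(t)>0$ if

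$$\nu_t(dv)=c(t)\,v^{c(t)-1}(1-v)^{-1}dv,\qquad\text{equivalently}\qquad q_t(r)=\frac{c(t)}{c(t)+r}.\tag{2.2}$$

The Dirichlet process with total mass $M$ has $c(t)=M(1-t)$.

We need the posterior of an NTR prior (Doksum, 1974; Ferguson and Phadia, 1979; Hjort, 1990). The following facts remain true if $\Lambda$ is replaced by another continuous measure, and if (2.1) has additional independent factors at fixed times, called *fixed atoms*. Let $R(u)$ be the number of observations exceeding $u$. The posterior again has independent factors, and:

- **(P1)** The Poisson part has intensity $v^{R(u)}\Lambda(du)\nu_u(dv)$.
- **(P2)** A value $u$ that is observed $k\ge1$ times and is not a fixed atom carries a factor with law proportional to $v^{R(u)}(1-v)^k\nu_u(dv)$.
- **(P3)** The law of the factor at a fixed atom $u$, observed $k\ge0$ times, is reweighted by $v^{R(u)}(1-v)^k$.

Moreover, on an interval without fixed atoms and for any pattern of ties, the law of the distinct observed values is equivalent to a product of copies of $\Lambda$. These facts and their bivariate versions follow from the Mecke formula (Last and Penrose, 2017, Chapter 4) and do not require a Lévy density.

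Finally, $P$ is a *species sampling process* if

$$P=\sum_k w_k\delta_{\xi_k}+\Big(1-\sum_k w_k\Big)H,\tag{2.3}$$

where the $\xi_k$ are i.i.d. from $H$ and independent of the weights. Given the pattern of ties, the distinct observations are i.i.d. from $H$. The predictive law is a mixture of $H$ and point masses at these values, with weights that depend only on the pattern (Pitman, 1996). We call $P$ *non-degenerate* if two observations coincide with probability strictly between 0 and 1.

## 3. Monotone predictions

**Definition 1.** Group 1 *borrows monotonically* from group 2 if, for all $n,m\ge0$ and all $t$, the probability (1.2) has a Borel version that is non-decreasing in $z_1,\dots,z_m$. Borrowing is *mutually monotone* if this also holds with the groups exchanged.

**Definition 2.** The prior is *monotone* if, for every finite vector $W$ of lifetimes from any of the groups, every further lifetime $Y$ and every $t$, the probability $\mathbb P[Y>t\mid W=w]$ has a Borel version that is non-decreasing in each coordinate of $w$.

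Both properties are unaffected by passing to the uniform scale. For a single sample, Definition 2 singles out a small family.

**Proposition 1.** *An NTR prior is monotone if and only if it is a beta process whose concentration has a version such that*

$$t\mapsto \frac{c(t)}{1-t}\quad\text{is non-decreasing on }(0,1).\tag{3.1}$$

*A non-degenerate species sampling process is monotone if and only if it is a Dirichlet process.*

Condition (3.1) holds for all homogeneous beta processes. Dirichlet processes are its boundary case.

## 4. Lévy copulas and shared atoms

In the original time scale, the model of Epifani and Lijoi (2010) is

$$S_i(t)=\prod_{k:\,t_k\le t}v_{k,i},\qquad i=1,2,\tag{4.1}$$

where the points $(t_k,v_{k,1},v_{k,2})$ are Poisson with intensity $d\gamma(t)\,\nu(dv_1,dv_2)$. Here $\gamma$ increases continuously and strictly from 0 to $\infty$, and $\nu$ is a measure on $(0,1]^2\setminus\{(1,1)\}$ with $\int(1-v_1v_2)\,d\nu<\infty$. We allow any such $\nu$, hence any Lévy copula. The posterior mean is given by (P1) and (P2), with one power of $v_i$ and of $1-v_i$ for each group, as in their Proposition 7.

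A *reversal* for group 1 consists of a time $t$ and two non-empty open boxes $B\times I$ and $B\times I'$ of data sets without ties. The intervals $I<I'$ contain one lifetime of group 2, and $B$ contains all the other lifetimes. The posterior mean of $S_1(t)$ is required to be smaller at every point of $B\times I'$ than at every point of $B\times I$. A reversal rules out monotone borrowing.

**Theorem 1.** *Suppose both margins in (4.1) have infinite activity, and that $S_1$ and $S_2$ are neither independent nor almost surely equal. Then there is a reversal for at least one group. If the margins have the same law, there is a reversal with one observation in each group.*

For equal margins, the index of dependence of Epifani and Lijoi is $\bar\kappa=\int(1-v_1)(1-v_2)\,d\nu\big/\int(1-v_1)^2d\nu$. The last assertion applies exactly when $0<\bar\kappa<1$.

**Example 1.** (*Stable margins*). Take $1/2$-stable margins and the Clayton Lévy copula with parameter 2. By formula (7.4) of Epifani and Lijoi (2010), the Laplace exponent is proportional to

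$$\psi(a,b)=\sqrt a+\frac{b}{\sqrt a+\sqrt b},\qquad \psi(0,0)=0.$$

Let $p_1$ and $p_2$ be its forward differences in the two arguments. Suppose there are $n$ deaths in group 1 and $m$ in group 2, all distinct and close to a time $u<t$. Move the deaths of group 2 from just before those of group 1 to just after them. By (P1) and (P2), as the spacings vanish, this multiplies the estimate of $S_1(t)$ by

$$\frac{p_1(n,m)\,p_1(0,0)}{p_1(n,0)\,p_1(0,m)}\ \prod_{j=0}^{m-1}\frac{p_2(1,j)\,p_2(n,j)}{p_2(0,j)\,p_2(n+1,j)}.$$

For $n=m=1$ the factor is $(1+2\sqrt2)/4\approx0.957$. As $n\to\infty$ it tends to

$$(1+\sqrt m)\prod_{j=0}^{m-1}\Big\{1-\frac1{(1+\sqrt j)(1+\sqrt{j+1})}\Big\}.$$

The terms of the product are $1-1/j+O(j^{-3/2})$, so this limit has order $m^{-1/2}$. Longer lives in the second group can therefore divide the estimate for the first by an arbitrarily large number.

Priors that share atoms with dependent weights fail in a similar way.

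**Proposition 2.** *Let $P_1$ and $P_2$ be non-degenerate and of the form (2.3), with the same i.i.d. atoms $\xi_k$, independent of the pair of weight sequences. If $\mathbb P[X_1=Z_1]>0$ and borrowing is mutually monotone, then $P_1=P_2$ almost surely.*

## 5. Arbitrary couplings

One might hope to keep the margins and replace the Lévy copula by a better construction. For stable, gamma and generalized gamma margins, among others, this is impossible.

**Theorem 2.** *Let $S_2$ be a homogeneous NTR process of infinite activity that is not a beta process.*

(i) *If $g$ is a bounded measurable functional of $S_2$ and $\mathrm E[g\mid Z_1,\dots,Z_m]$ has a non-decreasing version for every $m$, then $g$ is almost surely constant.*

(ii) *Let $S_1$ be any random survival function, coupled with $S_2$ in any way. If group 1 borrows monotonically from group 2, then $S_1$ and $S_2$ are independent.*

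The exception for beta processes is real. Take two beta processes satisfying (3.1), and put $A_i=\bar S_i(1/2)-1/2$. Following the classical Farlie–Gumbel–Morgenstern device, give the pair the density

$$1+\rho A_1A_2,\qquad 0<\rho\le1,\tag{5.1}$$

with respect to the product of the two priors.

**Corollary 1.** *The coupling (5.1) preserves the margins and has mutually monotone borrowing. Consequently, two homogeneous NTR priors of infinite activity admit a non-independent coupling with mutually monotone borrowing if and only if both are beta processes.*

## 6. Classification of monotone priors

We now require predictions to respond correctly to all the data. This removes the freedom left by Corollary 1.

**Theorem 3.** *Let $(S_1,\dots,S_d)$ have any joint law such that each margin has a continuous mean and is either NTR in the sense of (2.1) or a non-degenerate species sampling process. The prior is monotone if and only if both of the following hold.*

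(i) *Each margin is a beta process satisfying (3.1).*

(ii) *The groups can be partitioned into mutually independent classes such that $\bar S_i=\bar S_j$ almost surely whenever $i$ and $j$ belong to the same class.*

**Corollary 2.** *Two Dirichlet processes with the same continuous mean, coupled in any way, form a monotone prior if and only if they are independent or almost surely equal.*

The proof first shows that $S_1$ keeps independent increments after conditioning on data from group 2. One observation $Z$ can then reveal the position of at most one jump of $S_1$. Monotonicity forces this jump to have a beta law, and averaging over $Z$ shows that it has exactly the weight of one observation from group 1. Hence dependent margins agree on an initial interval. Finally, they cannot separate at its end.

The assumption on the margins cannot be relaxed to mixtures of NTR priors, as random onset times show.

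**Proposition 3.** *Let $B_1$ and $B_2$ be independent homogeneous beta survival functions with mean $e^{-t}$ and concentration $c$. Independently, let $(\theta_1,\theta_2)$ have a positive density on $(0,\infty)^2$ that is totally positive of order two and is not a product. Then $S_i(t)=B_i((t-\theta_i)^+)$ defines a monotone prior. Its components are dependent, and neither is a function of the other.*

## 7. Concluding remarks

Within the classes considered here, one cannot have prescribed margins, an intermediate degree of dependence and monotone predictions together. Corollary 1 and Proposition 3 indicate two ways out: ask only for monotone borrowing and use beta margins, or let the dependence act through suitable hyperparameters.

Theorems 2 and 3 and Proposition 2 use monotonicity at tied data, which have positive probability under these priors. Theorem 1 does not. Priors obtained by kernel smoothing are outside our scope.

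The impossibility statements carry over to any stronger requirement that also covers censored data, but the sufficiency in Theorem 3 does not. Indeed, $m$ observations censored at $\tau$ add $m$ to the concentration before $\tau$, and Lemma A.2 shows that monotonicity then fails for large $m$. It remains open how much dependence between two beta processes is compatible with Definition 1.

## Appendix

Except in A3 and A7, we work on the uniform scale and drop the bars. A *monomial* is a finite product of values $S_i(t)$.

### A1. Two lemmas

The first lemma collects standard facts (Barlow and Proschan, 1975; Newman, 1984).

**Lemma A.1.** *Consider a monotone prior for distributions on $(0,1)$, and a finite, possibly empty, vector $W$ of observations.*

(a) *The remaining observations can be realized as non-decreasing Borel functions of $(W,U)$, where $U$ is a sequence of i.i.d. uniform variables independent of $W$.*

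(b) *For each monomial $f$, $\mathrm E[f\mid W]$ has a non-decreasing version.*

(c) *If $\mathrm{Cov}(S_i(s),S_j(t))=0$ for all $i\in I$, $j\in J$ and all $s,t$, then $(S_i)_{i\in I}$ and $(S_j)_{j\in J}$ are independent.*

*Proof.* Let $\phi_t$ be the versions in Definition 2, extended monotonically to the closed cube. The function

$$Q(w,u)=\sup\{t\in\mathbb Q\cap(0,1):\phi_t(w)>1-u\},\qquad\sup\varnothing=0,$$

is a conditional quantile function and is non-decreasing in $(w,u)$. Generating the observations one at a time with such functions gives (a). Part (b) follows, because $\mathrm E[f\mid W]$ is the probability that finitely many further observations exceed given levels.

Each $S_i(t)$ is a limit of empirical frequencies, hence a non-decreasing function of $U$ when $W$ is empty. By Harris' inequality these variables are associated. Let $f$ and $g$ be functions of finitely many values from the two blocks, 1-Lipschitz for the $\ell^1$ norm, and let $A$ and $B$ be the sums of those values. Then $A\pm f$ and $B\pm g$ are non-decreasing, which gives $|\mathrm{Cov}(f,g)|\le\mathrm{Cov}(A,B)=0$. This proves (c). □

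**Lemma A.2.** *Let (1.1) define a monotone prior on $(0,1)$, where $\mu$ is a purely atomic CRM that is finite on $(0,t]$ for $t<1$ and has no fixed atoms in $(0,T)$. Write the intensity of its Poisson part as $L(du)\nu_u(dv)$, with $\int(1-v)\nu_u(dv)=1$. Then, on a subset of $(0,T)$ of full $L$-measure, $\nu_u$ has the form (2.2) and $c(u)e^{L(0,u]}$ is non-decreasing.*

*Proof.* Fix a rational $t<T$ and an integer $r\ge1$. For $x<t$, (P1) and (P2) give

$$\mathrm E[S(t)^r\mid X_1=x]=\mathrm E[S(t)^r]\,e^{J_r(x)}q_x(r),\qquad J_r(x)=\int_0^x\{1-q_u(r)\}L(du).\tag{A.1}$$

By Lemma A.1(b), there is a set of full $L$-measure on which all the functions $e^{J_r(x)}q_x(r)$ are non-decreasing. Restricted to this set, each $q_x(r)$ is continuous outside a countable set.

With two observations $x\le x'<t$, the posterior mean of $S(t)^r$ is a positive continuous function of $(x,x')$ multiplied by

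$$\frac{q_x(r+1)\,q_{x'}(r)}{q_x(1)}\quad\text{if }x<x',\qquad\qquad\frac{q_x(r)-q_x(r+1)}{1-q_x(1)}\quad\text{if }x=x'.$$

A monotone version agrees with this expression $L\otimes L$-a.e. off the diagonal and $L$-a.e. on it. For $L$-a.e. $u$, the measure $L$ charges every left and every right neighbourhood of $u$. We can therefore squeeze $(u,u)$ between untied pairs converging to it from below and from above. This gives

$$\frac{q_u(r+1)\,q_u(r)}{q_u(1)}=\frac{q_u(r)-q_u(r+1)}{1-q_u(1)}.$$

Thus $1/q_u(r+1)-1/q_u(r)$ is a positive constant $1/c(u)$. This is (2.2), since moments determine a measure on $(0,1)$. Finally, multiply $e^{J_r(u)}c(u)/\{c(u)+r\}$ by $r$ and let $r\to\infty$. □

### A2. Proof of Proposition 1

For NTR priors, necessity is Lemma A.2 with $L=\Lambda$ and $T=1$.

Conversely, assume (3.1) and let $x_{[j]}$ be the $j$th largest observation. Then (P1) and (P2) give, with or without ties,

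$$\mathbb P[X_{n+1}>t\mid x_1,\dots,x_n]=(1-t)\prod_{j=1}^nG_j(x_{[j]}),$$

$$G_j(x)=\exp\Big\{\int_0^{x\wedge t}\frac{c\,d\Lambda}{(c+j-1)(c+j)}\Big\}\Big\{\frac{c(x)+j-1}{c(x)+j}\Big\}^{\mathbb 1\{x\le t\}}.$$

Condition (3.1) says that $dc+c\,d\Lambda\ge0$. On $(0,t]$, the continuous part of $d\log G_j$ is the continuous part of this measure divided by $(c+j-1)(c+j)$, and all jumps of $G_j$ are upward. Beyond $t$, the function $G_j$ is constant and at least $G_j(t)$. Hence each $G_j$ is non-decreasing and the prior is monotone.

Now let a non-degenerate species sampling process be monotone. Take two patterns of ties among $n$ observations, both of positive probability. Put the values of one in $(0,1/4)$ and those of the other in $(1/4,1/2)$, compare the predictions at $t=1/2$, and then exchange their roles. It follows that the probability $f_n$ that observation $n+1$ is new does not depend on the pattern.

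This property is known to characterize the Dirichlet process (Nacu, 2006). Here is a direct argument in our setting. Adding one observation to $n\ge2$ distinct ones and using exchangeability gives

$$f_1\cdots f_{n-1}=n(1-f_1)f_2\cdots f_n+f_1\cdots f_n.$$

By induction, $f_n=M/(M+n)$ with $M=f_1/(1-f_1)$. By symmetry, the prediction is $\{M(1-t)+\#\{j:x_j>t\}\}/(M+n)$ for Lebesgue-almost all data. Monotonicity extends this to all data with no coordinate equal to $t$. This is the Dirichlet prediction rule (Blackwell and MacQueen, 1973), which is clearly monotone. □

### A3. Proof of Theorem 1

For $r\in\mathbb N_0^2$ write $v^r=v_1^{r_1}v_2^{r_2}$, let $e_1,e_2$ be the unit vectors, and set

$$p_i(r)=\int v^r(1-v_i)\,d\nu,\qquad \sigma(r)=\int v^r(1-v_1)(1-v_2)\,d\nu.$$

Since the margins are not independent, $\sigma(r)>0$ for all $r$. Define

$$\ell(r)=\frac{p_1(r+e_2)/p_1(r)}{p_2(r+e_1)/p_2(r)}=\frac{1-\sigma(r)/p_1(r)}{1-\sigma(r)/p_2(r)}.$$

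Take one lifetime $x$ of group 1 and one lifetime $z$ of group 2, both near $u<t$. Add $r_i$ distinct lifetimes of group $i$ beyond $t$. By (P1) and (P2), the estimate of $S_i(t)$ when $x<z$, divided by the estimate when $z<x$, tends to $\ell(r+e_i)/\ell(r)$ as $x,z\to u$. Hence there is a reversal for group 1 if $\ell(r+e_1)<\ell(r)$, and one for group 2 if $\ell(r+e_2)>\ell(r)$.

Suppose there is no reversal, so that $\ell$ is non-decreasing in $r_1$ and non-increasing in $r_2$. We have $\nu\{v_2<1\}=\infty$ and $\nu\{v_1\le1-\varepsilon\}<\infty$. So the finite measure $v_2^{r_2}(1-v_2)\,d\nu$ charges $\{v_1>1-\varepsilon\}$ for every $\varepsilon>0$. The ratio $p_2(r+e_1)/p_2(r)$ of its consecutive moments in $v_1$ therefore tends to 1 as $r_1\to\infty$. This gives $\ell\le1$, and by symmetry $\ell\ge1$.

Since $\sigma>0$, it follows that $p_1=p_2$. Therefore

$$\int(v_1-v_2)^2d\nu=(p_2-p_1)(e_1)-(p_2-p_1)(e_2)=0.$$

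This means $S_1=S_2$, a contradiction.

With equal margins, $p_1(0)=p_2(0)$ and $(p_2-p_1)(e_1)=\frac12\int(v_1-v_2)^2d\nu>0$. Hence $\ell(e_1)<1=\ell(0)$, which gives a reversal with $r=0$. □

### A4. Proof of Proposition 2

Let $\beta=\mathbb P[X_1=X_2]$, $\beta'=\mathbb P[Z_1=Z_2]$ and $\chi=\mathbb P[X_1=Z_1]$. By the Cauchy–Schwarz inequality, $0<\chi\le\sqrt{\beta\beta'}<1$.

When all the data lie below $1/2$, the predicted probability of exceeding $1/2$ is half the probability of a new value. Let $Z_1$ move across $X_1$. Monotonicity shows that the probability $f$ that $X_2\notin\{X_1,Z_1\}$ is the same whether or not $X_1=Z_1$. Likewise, the probability $f'$ that $Z_1\notin\{X_1,X_2\}$ is the same whether or not $X_1=X_2$.

Computing the probabilities that all three values differ, that $X_1\ne X_2$, and that $X_1\ne Z_1$ gives

$$(1-\chi)f=(1-\beta)f',\qquad 1-\beta=(1+\chi)f,\qquad 1-\chi=f+\beta f'.$$

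Eliminating $f$ and $f'$ yields $\chi(\chi-\beta)=0$. So $\chi=\beta$, and symmetrically $\chi=\beta'$. The two weight sequences then satisfy $\mathrm E\sum_k(w_{1k}-w_{2k})^2=\beta+\beta'-2\chi=0$. □

### A5. Proofs of Theorem 2 and Corollary 1

Write $S=S_2$ and $F=F_2$. We use the fact behind the Müntz–Szász theorem: a bounded holomorphic function on $\{\operatorname{Re}r>0\}$ is zero if it vanishes on a set of positive integers with $\sum1/r=\infty$ (Rudin, 1987, Theorems 15.23 and 15.26).

The function

$$\Delta(r)=q(r)q(r+1)+q(r+1)q(r+2)-2q(r)q(r+2)$$

is bounded and holomorphic there, and continuous up to the boundary. If it vanished identically, $1/q$ would be affine on $\mathbb N_0$ and $S$ would be a beta process. So the set $\mathcal R=\{r\in\mathbb N:\Delta(r)\ne0\}$ satisfies $\sum_{r\in\mathcal R}1/r=\infty$.

For each sample size, let $G$ denote a bounded non-decreasing version of the posterior mean of $g$. After averaging over permutations, we may take it symmetric.

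*Step 1: observations beyond a tie have no influence.* Fix $k\ge0$ and $r\in\mathcal R$. Consider $k$ observations $w$, $r$ observations $y$, and two observations $s\le s'$. Let $K_{s,s'}$ be the predictive law given by (P1) and (P2). For almost every $(w,y)$, the identity

$$G(w,y,s,s')=\int G(w,y,s,s',x)\,K_{s,s'}(dx)\tag{A.2}$$

holds for Lebesgue-a.e. $s<s'$ and for Lebesgue-a.e. $s=s'$. Almost every $t$ with $\max w<t<\min y$ is thus a point where (A.2) holds at $(t,t)$ and where $s\mapsto G(w,y,s,s)$ is continuous. Fix such a $t$. By monotonicity, $G(w,y,s,s')\to G(w,y,t,t)$ as $s,s'\to t$.

As $s<s'$ tend to $t$, the mass $K_{s,s'}\{s,s'\}$ converges, and the rest of $K_{s,s'}$ converges in total variation. Let $K^*$ be the limit, with that mass placed at $t$. Approaching $t$ from the right in (A.2) and using monotonicity gives

$$G(w,y,t,t)\ge\int G(w,y,t,t,x)\,K^*(dx).$$

Approaching from the left gives the opposite inequality. Hence $G(w,y,t,t,\cdot)$ has the same integral under $K^*$ and $K_{t,t}$.

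These two laws differ only in the conditional probability of surviving the instant $t$. It equals $q(r+2)/q(r)$ for $K^*$, and $\{q(r+1)-q(r+2)\}/\{q(r)-q(r+1)\}$ for $K_{t,t}$. The two numbers differ because $\Delta(r)\ne0$. So $K_{t,t}-K^*$ is a non-zero multiple of $K^+-\delta_t$, where $K^+$ is a probability on $(t,1)$ charging every subinterval. The non-decreasing function $G(w,y,t,t,\cdot)$ must then be constant on $[t,1)$.

The conditional law of $y$ given $w$ dominates Lebesgue measure. By symmetry, for almost every $(w,t)$ with $\max w<t$, the function

$$(y_1,\dots,y_{r+1})\mapsto G(w,t,t,y_1,\dots,y_{r+1})$$

on $(t,1)^{r+1}$ is constant on almost every line parallel to an axis. It is therefore almost everywhere constant and, being monotone, constant.

*Step 2: the path beyond a jump has no influence.* Regard $g$ as a function of the Poisson process $\omega$ in (2.1), and set $g_t(v)=g(\omega+\delta_{(t,v)})$. Let $\omega_{<t}$ and $\omega_{>t}$ be the points before and after $t$.

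Fix rationals $a_1,\dots,a_k$ and $b_1,\dots,b_l$ with $\max a<\min b$. Fix also a Borel set $B\subset(\max a,\min b)$ and $r\in\mathcal R$ with $r\ge l$. For $t\in B$ put

$$\pi_t=\prod_{j=1}^l\frac{S(b_j)}{S(t)},\qquad\bar\pi_t=\mathrm E\pi_t,\qquad\Gamma_t(v)=\mathrm E[g_t(v)(\pi_t-\bar\pi_t)\mid\omega_{<t}].$$

Take observations $W_1,\dots,W_k,Z_1,Z_2,Y_1,\dots,Y_{r+1}$ from group 2, and define

$$\Xi=\mathbb 1\{W_j\le a_j\ \forall j,\ \ Z_1=Z_2\in B,\ \ Y_j>Z_1\ \forall j\}\,\big(\mathbb 1\{Y_j>b_j\ \forall j\le l\}-\bar\pi_{Z_1}\big).$$

The Mecke formula gives

$$\mathrm E[g\,\Xi]=\int_B\mathrm E\Big[\prod_{j=1}^kF(a_j)\;S(t-)^{r+3}\int(1-v)^2v^{r+1}\Gamma_t(v)\,\nu(dv)\Big]\Lambda(dt).$$

By Step 1, $g$ can be replaced on the left by a function of $(W,Z_1)$. The same computation then gives $\mathrm E[g\,\Xi]=0$, because $\pi_t-\bar\pi_t$ is centred and independent of $\omega_{<t}$.

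The set $B$ is arbitrary, and the products $\prod_jF(a_j)$ with $a_j<t$ determine finite signed measures on $\sigma(\omega_{<t})$. So for a.e. $t<\min b$, almost surely,

$$\int(1-v)^2v^{r+1}\Gamma_t(v)\,\nu(dv)=0\qquad\text{for all }r\in\mathcal R,\ r\ge l.$$

The left side is bounded and holomorphic in $r$, so it vanishes identically. Thus $\Gamma_t=0$ $\nu$-a.e. Letting the $b_j$ vary shows that, for a.e. $(t,v)$, the variable $g_t(v)$ almost surely equals its average $\tilde g(t,v,\omega_{<t})$ over $\omega_{>t}$.

By the Mecke formula again, almost surely $g=\tilde g(t,v,\omega_{<t})$ at every point $(t,v)$ of $\omega$. Infinite activity provides a point with $t\le\delta$, for each $\delta>0$. Hence $g$ is almost surely a function of the points in $(0,\delta]$, for every $\delta$. Kolmogorov's zero–one law proves (i).

*Step 3: proof of (ii).* Suppose $\mathbf X=(X_1,\dots,X_n)$ is independent of $S_2$, which is trivial for $n=0$. Put $g_x=\mathbb P[X_{n+1}>t\mid\mathbf X=x,S_2]$. Since $\mathbf X$ is independent of $(S_2,Z_1,Z_2,\dots)$, for almost every $x$ the probability (1.2) is the posterior mean of $g_x$ under the marginal prior of $S_2$. By (i), $g_x$ is constant. So $(\mathbf X,X_{n+1})$ is independent of $S_2$. By induction the whole first sequence, and hence $S_1$, is independent of $S_2$. □

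*Proof of Corollary 1.* The margins are preserved because $\mathrm EA_i=0$, and they are dependent because $\mathrm E[A_1A_2]>0$ under (5.1). Let $\mathrm E_x$ and $\mathrm E_z$ denote the two one-sample posteriors, and put $a_1=\mathrm E_xA_1$ and $a_2=\mathrm E_zA_2$. Then (1.2) equals

$$\mathrm E_xS_1(t)+\frac{\rho\,a_2}{1+\rho\,a_1a_2}\,\mathrm{Cov}_x(S_1(t),A_1).$$

The covariance is non-negative because the posterior has independent factors. The fraction increases with $a_2$, which is non-decreasing in $z$ by Proposition 1. The other direction is symmetric. The "only if" assertion is Theorem 2(ii). □

### A6. Proof of Theorem 3

Under (i) and (ii), the prediction for a group is the one-sample prediction based on the pooled data of its class. It is monotone by Proposition 1.

Conversely, let the prior be monotone. Proposition 1 gives (i). It is enough to prove that any two margins are independent or equal, since Lemma A.1(c) then makes the classes mutually independent.

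So let $d=2$. Write $S=S_1$ and let $c$ be its concentration, taken right-continuous. Set

$$\mathcal F_t=\sigma\{S(s):s\le t\},\qquad\mathcal G_t=\sigma\{S(u)/S(t):u>t\}.$$

These σ-fields are independent.

**Lemma A.3.** *Let $\mathbf Z$ be a finite vector of observations from group 2. Let $\mathcal H_t$ be generated by the variables $\mathrm E[f\mid\mathbf Z]$, for bounded $\mathcal F_t$-measurable $f$. Then*

(a) *$\mathcal F_t$ and $\mathcal G_t$ are conditionally independent given $\mathbf Z$;*

(b) *$\mathcal H_t$ is independent of $\mathcal G_t$.*

*Proof.* Let $\mathbf X=(X_1,\dots,X_n)$, and write $\mathbf Z=\mathbf z(\mathbf X,U)$ as in Lemma A.1(a). Let $f$ be a monomial in values $S(s)$ with $s\le t$, and let $\phi$ be a non-decreasing version of $\mathrm E[f\mid\mathbf X,\mathbf Z]$.

By neutrality, $\mathrm E[f\mid\mathbf X]$ is constant on the event $C=\{\mathbf X\in(t,1)^n\}$. Its version $x\mapsto\mathrm E\phi(x,\mathbf z(x,U))$ is non-decreasing, and the law of $\mathbf X$ charges $I^n$ for every interval $I$. So this version is constant on all of $(t,1)^n$.

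For $\underline x\le\overline x$ in this cube, the variables $\phi(\underline x,\mathbf z(\underline x,U))\le\phi(\overline x,\mathbf z(\overline x,U))$ have the same mean. They are therefore almost surely equal. All the values $\phi(x,\mathbf z(x',U))$ with $x,x'\in[\underline x,\overline x]$ lie between them. Exhausting the cube, we find that almost surely $\phi(x,\mathbf z(x',U))$ does not depend on $x,x'\in(t,1)^n$.

Thus, on $C$, the variable $\mathrm E[f\mid\mathbf X,\mathbf Z]$ is a function of $\mathbf Z$ alone, and also a function of $U$ alone. The first property identifies it as

$$R_f=\frac{\mathrm E[fS(t)^n\mid\mathbf Z]}{\mathrm E[S(t)^n\mid\mathbf Z]}.$$

Let $g=\prod_{j=1}^nS(u_j)/S(t)$ with all $u_j>t$, and let $C'=\{X_j>u_j\ \forall j\}$. Then

$$\mathrm E[fS(t)^ng\mid\mathbf Z]=\mathrm E[f\mathbb 1_{C'}\mid\mathbf Z]=R_f\,\mathrm E[S(t)^ng\mid\mathbf Z].$$

By a monotone class argument this holds for all non-negative $\mathcal F_t$-measurable $f$. Replace $f$ by $f/S(t)^n$. The result is that $\mathrm E[fg\mid\mathbf Z]$ equals $\mathrm E[f\mid\mathbf Z]$ times a factor not involving $f$. Taking $f=1$ identifies the factor as $\mathrm E[g\mid\mathbf Z]$, which proves (a).

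Since $S(t)>0$, countably many of the $R_f$ determine the conditional law of $\mathcal F_t$ given $\mathbf Z$. So on $C$ every non-negative $\mathcal H_t$-measurable $h$ is a function of $U$, which is independent of $\mathbf X$. Hence $\mathrm E[h\mathbb 1_{C'}]=\mathrm E[h\mathbb 1_C]\,\mathbb P[C'\mid C]$, and $\mathbb P[C'\mid C]=\mathrm Eg$. By (a), this reads

$$\mathrm E\big[h\,\mathrm E[S(t)^n\mid\mathbf Z]\,g\big]=\mathrm E\big[h\,\mathrm E[S(t)^n\mid\mathbf Z]\big]\,\mathrm Eg.$$

The positive factor $\mathrm E[S(t)^n\mid\mathbf Z]$ is $\mathcal H_t$-measurable and can be absorbed into $h$. This proves (b). □

In Steps 1–6, $X$ and $Z$ are single observations from the two groups, and $\mathcal H_t$ refers to $Z$. Let $\Pi_z$ be the law of $S$, and $K_z$ the law of $X$, given $Z=z$.

For a.e. $z$, the measure $\mu$ in (1.1) is under $\Pi_z$ purely atomic, finite on each $(0,t]$ and, by Lemma A.3(a), completely random. It thus consists of a Poisson part and fixed atoms (Kingman, 1967). The fixed atoms are the atoms of $K_z$. Also, $\Pi_z$ is a monotone prior for a.e. $z$, as one sees by fixing $z$ in the versions of Definition 2.

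*Step 1: there is at most one fixed atom.* Fix a rational $t$. Let $\phi_1,\phi_2,\dots$ be non-decreasing versions of $\mathrm E[f\mid Z=z]$, where $f$ runs over the monomials in $S$ at rational times up to $t$. Put $\eta=\sum_k2^{-k}\phi_k$, and let $O$ be the union of the countably many level sets of $\eta$ that are non-degenerate intervals.

On each such interval $I$, all the $\phi_k$ are constant. So for a.e. $z\in I$, the law $\Pi_z$ agrees on $\mathcal F_t$ with $\mathbb P[\,\cdot\mid Z\in I]$. This is absolutely continuous with respect to the prior, and so has no fixed atom in $(0,t]$.

Outside $O$, the value $\eta(z)$ determines $z$. Thus $\{Z\in B\}\in\mathcal H_t$ for every Borel set $B$ disjoint from $O$. By Lemma A.3(b), $\Pi_z$ agrees with the prior on $\mathcal G_t$ for a.e. $z\notin O$.

For a.e. $z$, one of these two alternatives holds at every rational $t$. Hence $\Pi_z$ has at most one fixed atom $T(z)$, and beyond it $\mu$ has its prior law. Put $T(z)=1$ if there is no fixed atom, and let $D=\{z:T(z)<1\}$. Define $T'$ and $D'$ in the same way with the groups exchanged.

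*Step 2: the map $T$ is invertible.* We have $K_z\{T(z)\}>0$ on $D$, and $X$ is uniform. So the law of $T(Z)$ on $\{Z\in D\}$ is absolutely continuous.

Let $Q(z,u)$ be the monotone quantile function of $K_z$ from Lemma A.1. Up to a null set, $D$ is the union over rational $u$ of the sets $D_u=\{z:K_z\{Q(z,u)\}>0\}$, and $T=Q(\cdot,u)$ on $D_u$. Each $Q(\cdot,u)$ takes only countably many values more than once. Discard the null set on which $T$ takes one of these values. Then $T$ is strictly increasing on each $D_u$.

On the event $\{Z\in D_u,\ X=T(Z)\}$, the variable $Z$ is a fixed Borel function of $X$. So it is almost surely an atom of the law of $Z$ given $X$. Since $K_z\{T(z)\}>0$, we obtain

$$T(z)\in D'\quad\text{and}\quad T'(T(z))=z\qquad\text{for a.e. }z\in D.\tag{A.3}$$

The symmetric statement also holds.

*Step 3: the Poisson part of $\Pi_z$.* By Lemma A.2, its intensity on $(0,T(z))$ is

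$$a_z(dt)\,v^{c_z(t)-1}(1-v)^{-1}dv,\qquad a_z=c_zL_z,$$

where $L_z$ is the measure $L$ of that lemma. We claim that $a_z$ equals $a:=c\Lambda$ there.

For $t<T(z)$, count the points in $(0,t]\times(0,1-\varepsilon)$. The integral $\int_0^{1-\varepsilon}v^{c_z-1}(1-v)^{-1}dv$ is asymptotic to $\log(1/\varepsilon)$ and is at most $1/c_z+\log(1/\varepsilon)$. So the mean count divided by $\log(1/\varepsilon)$ tends to $a_z(0,t]$, by dominated convergence, or by Fatou's lemma if that mass is infinite. By the strong law for Poisson processes, the normalized count has the same limit $\Pi_z$-almost surely. Under the prior the limit is $a(0,t]$. Since the prior is the mixture of the $\Pi_z$, the claim follows for a.e. $z$.

By Lemma A.2 we may now take $c_z$ on $(0,T(z))$ to be right-continuous, with no downward jumps and with a left limit $c_-\in(0,\infty]$ at $T(z)$ when $z\in D$. On $[T(z),1)$ we put $c_z=c$, in accordance with Step 1. The function $c_z(t)$ is jointly measurable, being the right derivative of $a$ with respect to $L_z$.

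*Step 4: the fixed atom has a beta law.* Let $\phi(x,z)$ be a non-decreasing version of $\mathrm E[S(t)^r\mid X=x,Z=z]$. For $z<z'$ in $D_u$ we have $T(z)<T(z')$, so

$$\phi(T(z)+,z)\le\phi(T(z')-,z').$$

The intervals $\big(\phi(T(z)-,z),\ \phi(T(z)+,z)\big)$, for $z\in D_u$, are therefore disjoint, and all but countably many are empty. Thus for a.e. $z\in D$, the function $\phi(\cdot,z)$ is continuous at $T=T(z)$, simultaneously for all rational $t$ and all integers $r\ge0$.

Fix such a $z$ and take $t>T$. Let $V$ be the factor at $T$ under $\Pi_z$, and put $\rho_r=\mathrm EV^{r+1}/\mathrm EV^r\in(0,1)$. As in (A.1), now also using (P3), $\phi(x,z)$ equals $K_z$-a.e. a positive continuous function of $x$ multiplied by

$$\frac{c_z(x)}{c_z(x)+r}\ \ (x<T),\qquad\frac{1-\rho_r}{1-\rho_0}\ \ (x=T),\qquad\frac{\rho_r}{\rho_0}\,\frac{c(x)}{c(x)+r}\ \ (T<x<t).$$

Continuity from the right gives $(1-\rho_r)/\rho_r=b/\{c(T)+r\}$ for some $b=b(z)>0$. Hence $\rho_r=\{c(T)+r\}/\{c(T)+b+r\}$. Together with continuity from the left, this yields

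$$V\sim\mathrm{Beta}(c(T),b),\qquad c_-=c(T)+b.\tag{A.4}$$

*Step 5: $b=1$.* From now on write $T=T(Z)$ and $N_t=c_Z(t)-c(t)$. By (A.3), $b(Z)=b_T$ for a deterministic function $t\mapsto b_t$, which we set equal to 1 where it is undefined.

Let $A\in\mathcal H_s$, or let $s=0$ and $A$ be the sure event. By Lemma A.3(b), conditioning on $A$ does not change the mean measure of the points $(t_k,v_k)$ with $t_k>s$. Computing this mean measure from Steps 3 and 4 instead gives, for a.e. $t>s$ and a.e. $v$,

$$\mathbb P[A]=\mathrm E[\mathbb 1_Av^{N_t}]+\kappa_A(t)(1-v)^{b_t},\qquad\kappa_A(t)=\frac{\mathbb P[A,\ T\in dt]}{\mathrm B(c(t),b_t)\,a(dt)},\tag{A.5}$$

where $\mathrm B$ is the beta function.

Take $A$ to be the sure event and write $\kappa=\kappa_A$. Letting $v\downarrow0$ shows that $N_t\ge0$. The binomial coefficients of $(1-v)^{b_t}$ are absolutely summable. By uniqueness of Laplace transforms, $N_t$ is therefore integer valued, and

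$$\mathbb P[N_t=2]=-\tfrac12\,\kappa(t)\,b_t(b_t-1).$$

This forces $b(Z)\le1$ almost surely on $\{Z\in D\}$.

On the other hand, by Fubini's theorem, almost surely $N_t$ is an integer for a.e. $t$. On $\{Z\in D\}$, the function $c$ is almost surely continuous at $T$, so (A.4) gives $b(Z)=N_{T-}$. Thus $b(Z)$ is a positive integer, and $b(Z)=1$.

It follows from (A.5) and right-continuity that almost surely $N_t\in\{0,1\}$ for all $t$. Since $\mathrm B(c,1)=1/c$, equation (A.5) becomes

$$\mathbb P[A,\ T\in dt]=\mathbb P[A,\ N_t=1]\,\Lambda(dt)\qquad\text{on }(s,1).\tag{A.6}$$

*Step 6: the margins are independent or agree near the origin.* If $D$ is null, (A.6) gives $N=0$, so $\Pi_z$ is the prior. Then $\mathrm{Cov}(S_1(s),S_2(t))=0$ for all $s,t$, and the margins are independent by Lemma A.1(c).

Suppose $D$ is not null, and let $t_0<1$ be the essential infimum of $T$. By (A.6), $N=0$ on $(0,t_0)$. Steps 3–5 give

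$$M_t:=\frac{\mathbb P[X>t\mid Z]}{1-t}=\exp\Big\{\int_0^t\frac{N_u}{c(u)+1}\Lambda(du)\Big\}\Big\{\frac{c(T)}{c(T)+1}\Big\}^{\mathbb 1\{T\le t\}}.$$

By (3.1), $c$ is bounded near $t_0$ and has a right limit there. So we can choose $t_1\in(t_0,1)$ with two properties.

- For $t\in(t_0,t_1]$, we have $M_t<1$ if and only if $T\le t$.
- The function $c$ has no jump of size at least 1 in $(t_0,t_1]$.

Since $c_Z$ has no downward jumps before $T$, the second property means that, within $(t_0,t_1]$, the process $N$ can fall from 1 to 0 only at $T$. Since $M_t$ is non-decreasing in $Z$, the first gives

$$\{T\le t\}=\{Z\le\zeta(t)\}\quad\text{a.s.},\qquad t_0<t\le t_1,\tag{A.7}$$

where $\zeta(t)=\mathbb P[T\le t]$ is continuous, vanishes at $t_0$ and is positive afterwards.

Fix $s\in(t_0,t_1)$ and let $A=\{M_s>1\}\in\mathcal H_s$. This event has the form $\{Z>z_s\}$. It has positive probability, because $\mathrm EM_s=1$ and $\mathbb P[M_s<1]>0$. On $A$ we have $T>s$, and $N$ has taken the value 1 in $(t_0,s)$. Hence $N_u=\mathbb 1\{u<T\}$ on $A$ for $u\in[s,t_1]$. Solving (A.6) gives

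$$\mathbb P[A,\ T>u]=\mathbb P[A]\,\frac{1-u}{1-s},\qquad s\le u\le t_1.\tag{A.8}$$

In particular, $\mathbb P[A,\ T\le u]>0$ for every $u>s$. By (A.7), $z_s<\zeta(u)$, and letting $u\downarrow s$ gives $z_s\le\zeta(s)$. As $A\subset\{T>s\}$, we conclude that $A=\{T>s\}$. Therefore $N_s=\mathbb 1\{s<T\}$ for $s\in(t_0,t_1)$. Letting $s\downarrow t_0$ in (A.8) gives $\zeta(u)=(u-t_0)/(1-t_0)$ on $(t_0,t_1]$.

We next show that $t_0=0$. By (A.7), $D$ contains almost all sufficiently small $z$. The set $D'$ is not null, by (A.3) and absolute continuity. So by symmetry $D'$ contains almost all sufficiently small $x$. The law of $T'(X)$ on $\{X\in D'\}$ is absolutely continuous, and hence $x=T(T'(x))\ge t_0$ for a.e. $x\in D'$. Thus $t_0=0$.

We have shown that, for a.e. $z<t_1$,

$$T(z)=z,\qquad c_z=c+\mathbb 1_{(0,z)},\qquad V\sim\mathrm{Beta}(c(z),1).$$

By (P1) and (P2), $\Pi_z$ is then exactly the law of $S_1$ given $X=z$. For $t<t_1$, it follows that

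$$\mathrm E[F_1(t)F_2(t)]=\mathrm E[F_1(t)\mathbb 1\{Z\le t\}]=\mathrm E[F_1(t)\mathbb 1\{X\le t\}]=\mathrm E[F_1(t)^2].$$

By symmetry, the left side also equals $\mathrm E[F_2(t)^2]$ for small $t$. Hence $S_1=S_2$ almost surely on some interval $(0,\delta]$.

*Step 7: margins that agree near the origin agree everywhere.* Let $\tau>0$ be the supremum of such $\delta$, and suppose $\tau<1$. There is no fixed atom at $\tau$, so the margins agree on $(0,\tau]$. Let $\mathcal G'_\tau$ be the analogue of $\mathcal G_\tau$ for $S_2$.

Take non-negative $f$ and $g$, measurable for $\mathcal F_\tau$ and $\mathcal G_\tau$ respectively. Let $g'=\prod_{j=1}^mS_2(u_j)/S_2(\tau)$ with all $u_j>\tau$. By neutrality of $S_2$, the variable $\mathrm E[f\mid Z_1,\dots,Z_m]$ is constant on the event that all $Z_j>\tau$. Lemma A.3(a) therefore gives

$$\mathrm E[fS(\tau)^mgg']=\mathrm E[fg\,\mathbb 1\{Z_j>u_j\ \forall j\}]=\frac{\mathrm E[fS(\tau)^m]}{\mathrm E[S(\tau)^m]}\,\mathrm E[S(\tau)^mgg'].$$

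Replacing $f$ by $f/S(\tau)^m$ shows that $\mathcal F_\tau$ is independent of $\mathcal G_\tau\vee\mathcal G'_\tau$.

Consider the residual pair $S_i(\cdot)/S_i(\tau)$, $i=1,2$, on $(\tau,1)$. By this independence, its predictions are constant multiples of the original predictions for data lying entirely beyond $\tau$. So it is monotone, and it has NTR margins with uniform means. Step 6 applies to it. By the maximality of $\tau$, its components must be independent. Thus $\mathcal F_\tau$, $\mathcal G_\tau$ and $\mathcal G'_\tau$ are mutually independent.

Now condition on $m$ observations from group 2, all beyond $\tau$. The conditional law of $S_1$ is monotone and has no fixed atoms. Its concentration is $c+m$ on $(0,\tau)$ and $c$ on $(\tau,1)$. Lemma A.2 forbids downward jumps, so

$$c(\tau-)+m\le c(\tau)\qquad\text{for every }m.$$

This is impossible. Hence $\tau=1$ and $S_1=S_2$. □

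### A7. Proof of Proposition 3

Let $n_i$ be the size of sample $i$ and $m_i$ its minimum, with $m_i=\infty$ if $n_i=0$. Put $\psi(n)=\sum_{j=0}^{n-1}c/(c+j)$. On each pattern of ties, the likelihood of $\theta_i$ is proportional to $e^{\psi(n_i)\theta_i}\mathbb 1\{\theta_i<m_i\}$.

The posterior density of $(\theta_1,\theta_2)$ is therefore totally positive of order two on $(0,m_1)\times(0,m_2)$, and so the posterior is associated (Karlin and Rinott, 1980). Reducing $(m_1,m_2)$ amounts to conditioning on a decreasing event. Hence this posterior increases stochastically with the data.

Given the onset times, the prediction for group $i$ increases with the data, by Proposition 1. It depends on $\theta_i$ only through the non-decreasing factor $\exp\{-c(t\wedge m_i-\theta_i)^+/(c+n_i)\}$. Averaging over the posterior proves monotonicity.

Finally, $\theta_i=\inf\{t:S_i(t)<1\}$, so the components are dependent. Given $(\theta_1,\theta_2)$ they are independent and non-degenerate, so neither is a function of the other. □
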